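\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,booktabs}
\usepackage[margin=1.2in]{geometry}

\newcommand{\mean}{\mathbb{E}}
\newcommand{\nfg}{\textsf{NFG}}
\newcommand{\prar}{\textsf{PRAR}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\val}{\operatorname{val}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Net Flow Gibbs Sampling:\\ Linear Time Perfect Simulation under Dobrushin Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Dobrushin's condition, the Gibbs sampler on $n$ sites is close to its target after $O(n\ln n)$ updates. This paper gives a protocol that stops the sampler after a number of sweeps independent of $n$, and then makes sparse corrections that render the output exact. Spins may be discrete or continuous, and hard constraints are allowed. Dobrushin's condition, in total variation or in a bounded Wasserstein metric, must hold with gap $\delta$ for both row and column sums while the interactions are gradually switched on. With bounded regularity constants and maximum degree $\Delta$, the expected number of single-site operations is $O(n\Delta/\delta^3)$. This gives exact $q$-colorings in expected time $O(n\Delta^5)$ whenever $q>2\Delta$, and linear time exact sampling of the autonormal model on bounded degree graphs at every fixed positive interaction strength. When the conditional densities are bounded above and below, a variant with a larger constant needs only the row sums, and only at the target.
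\end{abstract}

\section{Introduction}

Net flow Gibbs sampling (\nfg) is a protocol that turns the Gibbs sampler into a perfect simulation algorithm with linear expected running time. It rests on the observation that, late in a run, nearly all the probability moving from one state to another is matched by probability moving back. If the matched moves are skipped, the entire infinite future of the chain contains only $O(n)$ moves.

The standard test for fast mixing of a Gibbs sampler is Dobrushin's condition~\cite{dobrushin}, or its relative, path coupling~\cite{bubleydyer}. It yields approximate samples after $O(n\ln n)$ updates. Huber's partially recursive acceptance rejection (\prar)~\cite{prar} yields exact samples in $O(n)$ time, on discrete and continuous spaces alike, under a condition that resembles Dobrushin's. The Clan of Ancestors~\cite{ffg} and the Randomness Recycler~\cite{fillhuber} are earlier linear time methods with conditions of the same kind.

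The resemblance hides a gap. Dobrushin asks only that any \emph{two} values of a neighbor give similar conditional distributions. A recursive method must usually settle a spin without learning the neighbor's value at all. The autonormal model, for example, meets the Wasserstein form of Dobrushin's condition at every interaction strength $\beta>0$, while the analysis in~\cite{prar} needs $\beta=O(1/\Delta)$. The question taken up here is whether contraction in Dobrushin's sense is enough for linear time, on any spin space and at a polynomial cost per site.

A good deal is known for finite spin spaces. Strong spatial mixing gives linear time on graphs of subexponential growth~\cite{anandjerrum,fgy}, with an analogue for point processes in~\cite{agpp}. Sufficiently weak interactions are handled on all graphs in~\cite{lwy}. G\"obel, Liu, Manurangsi and Pappik~\cite{glmp} turn a rapidly mixing finite chain into a perfect sampler, typically in time $O(n^2)$, and leave continuous spaces open.

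The closest work is that of Liu, Wang, Yin and Zhou~\cite{lwyz}. They obtain linear time on all bounded degree graphs from coupling independence, a weaker hypothesis than path coupling for the Gibbs sampler. Their general theorem requires a fixed finite number of spins and a fixed positive lower bound on all conditional probabilities. The cost per site is a polynomial in $\Delta$ whose degree may depend on these constants and on the coupling independence constant.

Theorem~\ref{THM:main} below allows arbitrary standard Borel spin spaces and hard constraints. Its cost per site is one fixed polynomial in all the parameters. It assumes Dobrushin's condition for rows and columns along an annealing path, together with the regularity conditions of Section~\ref{SEC:conditions}. On graphs with $n$ nodes and maximum degree $\Delta$, with real arithmetic at unit cost, it has the following consequences.
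\begin{itemize}
\item Uniform proper $q$-colorings can be drawn in expected time $O(n\Delta^2)$ when $q\geq(2+\epsilon)\Delta$ for fixed $\epsilon>0$, and in time $O(n\Delta^5)$ for every $q>2\Delta$. This is Jerrum's range for approximate sampling~\cite{jerrum}. To our knowledge, earlier perfect samplers running in time $n\operatorname{poly}(\Delta,\ln n)$ need $q\geq(2.5+o(1))\Delta$~\cite{huber98,bc,jss,dlyz}. The quadratic time method of~\cite{glmp} allows fewer colors.
\item The autonormal model can be sampled in expected time $O(n)$ for all fixed $\Delta$, $\beta>0$ and $J\geq0$. For $J>0$ the constant is polynomial in $\Delta$, $\beta$ and $1/J$. Coupling from the past for this model takes order $n\ln n$ steps~\cite{huber07}.
\item Bounded pair interactions on arbitrary spin spaces can be sampled with $O(n\Delta\delta^{-3}\ln(2/\delta))$ single-site operations, provided the usual hyperbolic tangent bounds on the influences sum to at most $1-\delta$ at each site.
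\end{itemize}

There are limits. The numerical constants are large, and the correctness of \nfg{} (unlike that of \prar) depends on the conditions being true. The results also do not improve the tree uniqueness ranges that~\cite{lwyz} reaches for the hard-core and Ising models.

Several ingredients are borrowed. The annealing weights are those of Neal~\cite{neal}. Replacing a process by another with the same one-time marginals is the idea behind the probability flow of diffusion models~\cite{song}. Random truncation as a way to remove bias is developed in~\cite{glynnrhee}, and charging corrections to total sensitivity is also the principle of~\cite{lwyz}.

Section~2 describes the models and Section~3 develops the theory. Section~4 proves the three results above. Section~5 connects the method to \prar, giving a sampler for single coordinates that needs neither annealing nor column sums.

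\section{Models}

Each model has an unnormalized density with respect to a product probability measure $\mu$. Each factor of the density is given a strength $t\in[0,1]$. At $t=0$ the factor equals 1, and $t=1$ gives the target. The underlying graph has node set $V=\{1,\ldots,n\}$ and maximum degree at most $\Delta$, where $\Delta\geq2$.

\subsection{Proper colorings}

Here $\mu$ is uniform on $\{1,\ldots,q\}^V$, and edge $\{u,v\}$ carries the factor $1-t\,\mathbf 1(x_u=x_v)$.

\subsection{Autonormal}

Given data $\bar y_v$ and constants $J\geq0$ and $\beta>0$, the target on $[0,1]^V$ has Lebesgue density proportional to
\[
\exp\Big(-J\sum_v(x_v-\bar y_v)^2-\beta\sum_{\{u,v\}\in E}(x_u-x_v)^2\Big).
\]
Let $\mu_v$ have density proportional to $\exp(-J(y-\bar y_v)^2-\beta\deg(v)y^2)$ on $[0,1]$. Then edge $\{u,v\}$ carries the factor $\exp(2\beta t x_ux_v)$.

\subsection{Bounded pair interactions}

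The spin spaces and the $\mu_v$ are arbitrary. Edge $\{u,v\}$ carries the factor $\exp(tU_{uv}(x_u,x_v))$, where $U_{uv}$ is bounded and measurable. Set
\[
\omega_{uv}=\sup_{a,a',b,b'}|U_{uv}(a,b)-U_{uv}(a',b)-U_{uv}(a,b')+U_{uv}(a',b')|.
\]
This class contains the soft Strauss model on a graph and the Ising, Potts, XY and Heisenberg models, with couplings of either sign.

\section{Theory}

\subsection{The conditions}
\label{SEC:conditions}

Site $v$ takes its spin in a standard Borel space. This space has a probability measure $\mu_v$, a measurable metric $d\leq1$, and a fixed reference spin $o$. Write $x^{v,y}$ for the configuration $x$ with the spin at $v$ replaced by $y$.

The factors $w_A(t,x_A)\geq0$ are indexed by cliques $A$ of the graph, and $w_A(0,\cdot)=1$. The smallest site of a clique controls its strength. That is, for $t\in[0,1]^V$,
\[
w_t(x)=\prod_A w_A(t_{\min A},x_A).
\]
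The target $\pi$ is proportional to $w_{\mathbf 1}\mu$. Assume that
\[
Z_v(t,x)=\int\prod_{A\ni v}w_A(t_{\min A},x^{v,y}_A)\,\mu_v(dy)
\]
is positive and finite for all $t$ and $x$. The integrand divided by $Z_v(t,x)$ is the conditional density $f_v^t(x,y)$. Let $K_v^t(x,dy)=f^t_v(x,y)\mu_v(dy)$. All of these depend on $x$ only through the neighbors of $v$.

Let $\mathcal T$ be the set of $t\in[0,1]^V$ whose coordinates differ by at most $1/\Delta$. The conditions involve known numbers $\delta\in(0,1]$, $L\geq2$ and $\kappa,B\geq1$, and known $c_{vu},b_{vu}\geq0$ that vanish unless $v$ and $u$ are adjacent. They are required for all $t\in\mathcal T$, all adjacent $v,u$, and all $x,x'$ that differ only at $u$. Put $d_0=d(x_u,x'_u)$.
\begin{itemize}
\item[(C1)] There is a coupling $(Y,Y')$ of $K^t_v(x,\cdot)$ and $K^t_v(x',\cdot)$ with $d(Y,Y')\leq d_0$ and $\mean[d(Y,Y')]\leq c_{vu}d_0$.
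\item[(C2)] Either $d$ is the discrete metric, or $f^t_v(x',y)\leq\exp(Lc_{vu}d_0)f^t_v(x,y)$ for all $y$.
\item[(C3)] $\sum_u c_{vu}\leq1-\delta$ for every $v$.
\item[(C4)] There are known weights $a_v\in[1,\kappa]$ with $\sum_v a_vc_{vu}\leq(1-\delta)a_u$ for every $u$.
\item[(C5)] $\sum_v b_{vu}\leq B$ for every $u$, and if $t'\in\mathcal T$ differs from $t$ only at $v$, then
\[
\left|\ln\frac{Z_v(t,x')Z_v(t',x)}{Z_v(t,x)Z_v(t',x')}\right|\leq b_{vu}|t_v-t'_v|\,d_0.
\]
\end{itemize}
For the discrete metric, (C1) says that $c_{vu}$ bounds the total variation influence of $u$ on $v$. In that case (C2) is automatic with $L=2$, and (C3) is Dobrushin's condition. For symmetric $c$, (C4) follows from (C3) with $\kappa=1$.

An \emph{operation} is a draw from $\mu_v$, from $K^t_v$ or from the coupling in (C1), an evaluation of $Z_v$ or $f^t_v$, a draw of a uniform number, or a step of real arithmetic (including $\exp$, $\ln$ and rounding). For the discrete metric, the usual rejection construction of the maximal coupling takes $O(1)$ expected draws and density evaluations. So no separate coupling routine is needed in that case.

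\begin{theorem}
\label{THM:main}
Assume (C1)--(C5), and let $m=\lceil8000\,\kappa BL\Delta/\delta^3\rceil$. Then \nfg{} outputs an exact draw from $\pi$. It uses $2mn$ Gibbs updates and an expected number $O(n)$ of further operations, where the implied constant is absolute.
\end{theorem}

The following constants are used throughout the proof:
\[
\theta=\frac{\delta}{16},\qquad \lambda=\frac{\delta^2}{400L\Delta},\qquad \lambda_v=\frac{\lambda a_v}{\kappa},\qquad R=\left\lceil\frac4\delta\ln\frac{4L\Delta}{\theta}\right\rceil .
\]

\subsection{The \nfg{} protocol}

Let $v_1,v_2,\ldots$ run through $1,\ldots,n$ cyclically. Let $t(0)=\mathbf0$. For $j\leq mn$, obtain $t(j)$ from $t(j-1)$ by adding $1/m$ to coordinate $v_j$. For $j>mn$, let $t(j)=\mathbf1$. Since $m\geq\Delta$, every $t(j)$ lies in $\mathcal T$.

The \emph{annealed chain} starts from $\mu$, and at step $j$ it redraws site $v_j$ from $K^{t(j)}_{v_j}$. To describe its law, put
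\[
K_j=K^{t(j-1)}_{v_j},\qquad g_j(x)=\ln\frac{Z_{v_j}(t(j-1),x)}{Z_{v_j}(t(j),x)},
\]
and define $\rho_0=1$ and
\begin{equation}
\label{EQN:rho}
\rho_j(x)=e^{g_j(x)}\int K_j(x,dy)\,\rho_{j-1}(x^{v_j,y}).
\end{equation}
By (C5), each $\rho_j$ is bounded away from 0 and $\infty$. Note that $g_j=0$ for $j>mn$.

\begin{lemma}
\label{LEM:density}
After $j$ steps the annealed chain has density $\rho_jw_{t(j)}$ with respect to $\mu$.
\end{lemma}

\begin{proof}
This holds for $j=0$. Integrate $\rho_{j-1}w_{t(j-1)}$ over the spin at $v_j$. The result is the product of the factors not containing $v_j$, the normalizer $Z_{v_j}(t(j-1),x)$, and the integral in~\eqref{EQN:rho}. The factors not containing $v_j$ are the same at $t(j-1)$ and $t(j)$. So multiplying by $f^{t(j)}_{v_j}$ gives $\rho_jw_{t(j)}$.
\end{proof}

The imbalance between a move and its reverse is measured by
\[
s_j(x,u,y)=\frac{1}{d(x_u,y)}\left(\frac{\rho_j(x^{u,y})}{\rho_j(x)}-1\right),
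\]
with $s_j=0$ when $y=x_u$. This quantity can depend on the whole graph. The main work lies in the next lemma, which is proved in Sections~\ref{SEC:routines}--\ref{SEC:estimate}.

\begin{lemma}
\label{LEM:estimate}
There is a randomized routine {\tt Estimate}$(j,x,u,y)$ whose output $S$ satisfies
\[
\mean[S]=s_j(x,u,y),\qquad |S|\leq\lambda_ue^{-\theta T/2},\quad\text{where }T=\max\{0,\lfloor j/n\rfloor-m\}.
\]
Given array access to $x$, its expected number of operations is $(\kappa\Delta^R/\theta)^{O(1)}$, uniformly in $n$, $j$ and $x$.
\end{lemma}

The cost in the lemma is large, but it does not grow with $j$, whereas the bound on $S$ decays geometrically. So the routine need only be called rarely. For $j>2mn$ put
\[
\eta_j=\lambda\exp\big(-\tfrac\theta2(\lfloor (j-1)/n\rfloor-m)\big),\qquad p_j=1-e^{-6\eta_j}\geq3\eta_j.
\]

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{{\tt Net\_Flow\_Gibbs}\quad {\em Output:} $X$}\\
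\midrule
1) & Let $X$ be the state of the annealed chain after $2mn$ steps\\
2) & Draw a set $\mathcal J$ containing each $j>2mn$ independently with probability $p_j$\\
3) & For each $j\in\mathcal J$ in increasing order\\
4) & \quad Draw $Y$ from $K_j(X,\cdot)$\\
5) & \quad $\hat r\leftarrow1+d(X_{v_j},Y)\cdot{\tt Estimate}(j-1,X,v_j,Y)$\\
6) & \quad With probability $[\eta_j(1+\hat r)+(1-\hat r)/2]/p_j$, set $X_{v_j}\leftarrow Y$\\
7) & Output $X$\\
\bottomrule
\end{tabular}
\end{center}

Because $|\hat r-1|\leq\eta_j\leq1/2$, the bracket in line 6 lies in $[0,3\eta_j]$. Because $\sum p_j<\infty$, the set $\mathcal J$ is finite with probability 1.

\begin{lemma}
\label{LEM:exact}
The output of {\tt Net\_Flow\_Gibbs} has distribution $\pi$.
\end{lemma}

\begin{proof}
Let $X^{(j)}$ be the state once all elements of $\mathcal J$ up to $j$ have been handled. We claim that $X^{(j)}$ has density $\rho_jw_{\mathbf1}$ for all $j\geq2mn$. Lemma~\ref{LEM:density} gives this for $j=2mn$.

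For the induction step, write $v=v_j$, $\rho=\rho_{j-1}$ and $x'=x^{v,y}$. Line 6 is affine in $\hat r$, and $\mean[\hat r]=r=\rho(x')/\rho(x)$. So step $j$ amounts to proposing $y$ from $K_j(x,\cdot)$ and accepting with probability $P(x,x')=\eta_j(1+r)+(1-r)/2$. The net flow from $x$ to $x'$ is
\[
\rho(x)P(x,x')-\rho(x')P(x',x)=\rho(x)-\rho(x').
\]
The proposal is reversible with respect to $w_{\mathbf1}\mu$. Hence the new density with respect to that measure is
\[
\rho(x)-\int K_j(x,dy)\,[\rho(x)-\rho(x^{v,y})]=\rho_j(x),
\]
which proves the claim.

By Lemma~\ref{LEM:estimate}, $\sup\rho_j/\inf\rho_j\leq(1+\eta_{j+1})^n$, and this tends to 1. Thus the law of $X^{(j)}$ tends to $\pi$ in total variation. The output equals $X^{(j)}$ for all large $j$, so its law is $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
It remains to bound the cost of lines 2--6. Summing a geometric series gives $\sum_j\eta_j\leq ne^{-\theta m/2}$.

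Generate $\mathcal J$ as the support of a Poisson process with mean $6\eta_j$ at $j$. Each point has a uniform site and a geometric sweep number, so the points can be drawn and bucket sorted in expected time $O(n)$.

Put $h=\kappa L\Delta/\delta$. Then $\theta m/2\geq250h/\delta$, while the logarithm of the cost in Lemma~\ref{LEM:estimate} is $O((\ln h)^2/\delta)$. So the expected cost of the loop is at most
\[
n\exp\big(\delta^{-1}[O((\ln h)^2)-250h]\big).
\]
The exponent is negative once $h$ exceeds an absolute constant. For smaller $h$ it is bounded, because $1/\delta\leq h$.
\end{proof}

\subsection{Two single-site routines}
\label{SEC:routines}

The estimator follows a disagreement from site to site. It needs the contraction at each step to be a known constant, and this requires a little slack. For adjacent $v,u$ put
\[
\bar c_{vu}=(1+\delta/4)c_{vu}+\frac{\delta}{4\kappa\Delta},\qquad\alpha=1-\delta/2,
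\]
and otherwise let $\bar c_{vu}=0$. Conditions (C3) and (C4) give
\begin{equation}
\label{EQN:sums}
\sum_u\bar c_{vu}\leq\alpha,\qquad\sum_v\lambda_v\bar c_{vu}\leq\alpha\lambda_u.
\end{equation}

\begin{lemma}
\label{LEM:routines}
Let $t,v,u,x,x',d_0$ be as in the conditions. There is a routine {\tt Pair} returning $(W,Y,Y')$ and a routine {\tt Close} returning $(W,Y)$, each with $|W|\leq1$, such that for every bounded measurable $F$,
\begin{align}
\int F(y)\,[K^t_v(x',dy)-K^t_v(x,dy)]
&=\bar c_{vu}d_0\,\mean_{\tt Pair}\left[W\,\frac{F(Y')-F(Y)}{d(Y,Y')}\right]\label{EQN:pair}\\
&=L\bar c_{vu}d_0\,\mean_{\tt Close}[W F(Y)].\label{EQN:close}
\end{align}
A term with $W=0$ is read as 0. Each routine uses $O(\kappa\Delta/\delta^2)$ expected operations.
\end{lemma}

\begin{proof}
If $d_0=0$, both routines return $W=0$. Otherwise, make a coin by drawing from the coupling in (C1) and declaring heads with probability $d(Y,Y')/d_0$. Its chance of heads is some $p\leq c_{vu}$, so $p/\bar c_{vu}\leq1-\delta/5$.

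For $C>1$ and $Cp\leq1-\epsilon$, the Bernoulli factory of~\cite{huber16} turns an expected $O(C/\epsilon)$ flips of a $p$-coin into one flip of a $Cp$-coin. Use it with $C=1/\bar c_{vu}$ to draw $W\in\{0,1\}$. If $W=0$, {\tt Pair} returns reference spins. If $W=1$, it flips the original coin afresh until heads appears and returns the pair that produced the heads. This last stage costs $(p/\bar c_{vu})(1/p)$ flips on average. The returned pair has the law of the coupling reweighted by $d(Y,Y')/(d_0p)$, which gives~\eqref{EQN:pair}.

For the discrete metric, {\tt Close} runs {\tt Pair} and returns $(2W/L,Y')$ or $(-2W/L,Y)$ with equal probability. Otherwise it draws $Y$ from the equal mixture of the two conditional distributions. Writing $f$ and $f'$ for their densities at $Y$, it sets
\[
W=\frac{2(f'-f)}{(f'+f)L\bar c_{vu}d_0}.
\]
Since $2|f'-f|/(f'+f)\leq|\ln(f'/f)|$, condition (C2) gives $|W|\leq1$.
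\end{proof}

\subsection{Circuits}

Lemma~\ref{LEM:estimate} is proved by induction on $j$. So assume from now on that
\begin{equation}
\label{EQN:induction}
|s_i(\cdot,v,\cdot)|\leq\lambda_v\quad\text{for all $i<j$ and all $v$.}
\end{equation}

For $1\leq i\leq j$ and $v=v_i$, define the tilted kernel (a Doob transform) by
\[
K^*_i(x,dy)=\tau_i(x,y)K_i(x,dy),\qquad \tau_i(x,y)=\frac{\rho_{i-1}(x^{v,y})}{\int K_i(x,dy')\rho_{i-1}(x^{v,y'})}.
\]
Then $1/\tau_i(x,y)=1+\int K_i(x,dy')\,d(y,y')\,s_{i-1}(x^{v,y},v,y')$. By~\eqref{EQN:induction}, this can be inverted as a geometric series:
\begin{equation}
\label{EQN:tau}
\tau_i(x,y)=\sum_{\ell\geq0}\mean\left[\prod_{h=1}^{\ell}\big(-d(y,Y_h)\big)\,s_{i-1}(x^{v,y},v,Y_h)\right],
\end{equation}
where the $Y_h$ are independent draws from $K_i(x,\cdot)$.

A \emph{circuit} $\cC$ is a finite sequence of nodes. Each node reads spins output by earlier nodes, called its parents, and uses fresh randomness. There are four kinds of node.
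\begin{itemize}
\item A \emph{constant} node outputs a fixed spin.
\item A \emph{tilted} node of index $i$ reads an entire configuration $x$. It outputs a spin for site $v_i$ drawn from $K_i^*(x,\cdot)$.
\item A \emph{plain} node of index $i$ reads one spin for each neighbor of $v_i$. It outputs a spin for $v_i$ drawn from $K_i$.
\item A \emph{core} node has at most $\Delta$ tilted or plain parents. It outputs at most two spins, together with a \emph{factor} in $[-1,1]$.
\end{itemize}
A circuit may also carry finitely many \emph{symbols} $s_i(x,u,y)$. Here $u$ is called the site of the symbol, the spins of $x$ are outputs of nodes, and $y$ is the output of a core or constant node.

The \emph{value} $\val(\cC)$ is the expected product of all the factors and symbols. The \emph{size} $|\cC|$ is the number of core nodes. For example, term $\ell$ of~\eqref{EQN:tau} is represented by $\ell$ symbols and $\ell$ core nodes. Core node $h$ draws $Y_h$ and has factor $-d(y,Y_h)$.

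The quantity $s_j(x,u,y)$ is the value of a circuit with only constant nodes and one symbol. A circuit with no symbols and no tilted nodes can be simulated directly. The next two rules lead from the first kind of circuit to the second. Each rule is an identity
\begin{equation}
\label{EQN:rule}
\val(\cC)=\sum_{\cC'}\chi(\cC')\val(\cC')
\end{equation}
with coefficients $\chi(\cC')\geq0$ that do not depend on any spin. New nodes are appended at the end of the sequence, and a node that replaces another keeps its position.

\paragraph{Rule 1: removing a symbol.}
Consider a symbol $s_{j'}(x,u,y)$ with $j'\leq j$. Put $x'=x^{u,y}$, $d_0=d(x_u,y)$ and $r_i(x,x')=\rho_i(x')/\rho_i(x)$.

If $i=0$ or $v_i=u$, then $r_i(x,x')=1$. If $v=v_i$ is neither $u$ nor a neighbor of $u$, then~\eqref{EQN:rho} gives
\begin{equation}
\label{EQN:far}
r_i(x,x')=\int K_i^*(x,dy')\,r_{i-1}(x^{v,y'},x'^{\,v,y'}).
\end{equation}
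If $v=v_i$ is a neighbor of $u$, apply~\eqref{EQN:pair} to $F(y')=\rho_{i-1}(x'^{\,v,y'})$. This gives
\begin{multline}
\label{EQN:near}
r_i(x,x')=(1+\epsilon_{vu}d_0G)\Big(\int K_i^*(x,dy')\,r_{i-1}(x^{v,y'},x'^{\,v,y'})\\
+\bar c_{vu}d_0\,\mean_{\tt Pair}\big[W\,\tau_i(x,Y)\,s_{i-1}(x'^{\,v,Y},v,Y')\,r_{i-1}(x^{v,Y},x'^{\,v,Y})\big]\Big).
\end{multline}
Here $\epsilon_{vu}=2b_{vu}/m$ and $G=(e^{g_i(x')-g_i(x)}-1)/(\epsilon_{vu}d_0)$, with $0/0=0$. By (C5), $|G|\leq1$. For $i>mn$ the first factor in~\eqref{EQN:near} equals 1 and is omitted.

Apply~\eqref{EQN:far} and~\eqref{EQN:near} for $i=j',j'-1,\ldots$ until $i=0$ or $v_i=u$. This takes fewer than $n$ steps and meets each neighbor of $u$ at most once. Multiply out, and expand each explicit $\tau_i$ by~\eqref{EQN:tau}. A term is then specified by
\begin{itemize}
\item the set $I$ of neighbors at which $\epsilon_{vu}d_0G$ is taken,
\item the set $I'$ of neighbors at which the {\tt Pair} summand is taken, and
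\item for each $v\in I'$, the number $\ell_v\geq0$ of the term taken from~\eqref{EQN:tau}.
\end{itemize}
The term with $I=I'=\emptyset$ equals 1. To obtain $s_{j'}$, drop that term and divide the others by $d_0$.

Each remaining term gives a circuit $\cC'$, as follows. Remove the symbol, and append one node for each step $i$. This node is tilted, unless $v_i\in I'$, in which case it is a core node that runs {\tt Pair}, has factor $W$, and passes $Y$ to the later steps. For each $v\in I$, add a core node with factor $G$. For each $v\in I'$, add the symbol shown in~\eqref{EQN:near}, along with the $\ell_v$ core nodes and $\ell_v$ symbols from~\eqref{EQN:tau}. Absorb the leftover power $d_0^{|I|+|I'|-1}\leq1$ into one of the factors $G$ or $W$. Then
\[
\chi(\cC')=\prod_{v\in I}\epsilon_{vu}\prod_{v\in I'}\bar c_{vu},\qquad|\cC'|-|\cC|=|I|+\sum_{v\in I'}(1+\ell_v),
\]
and there are $1+\ell_v$ new symbols at each site $v\in I'$. No old node reads a new one, so~\eqref{EQN:rule} follows by conditioning on the old nodes. When $d_0=0$, the symbol and all the terms vanish.

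\paragraph{Rule 2: removing a tilted node.}
This rule is used only when there are no symbols. Let $z$ be the last tilted node that has a plain or core child. The tilted nodes after $z$ affect no factor, so delete them.

Call a tilted or plain node \emph{exposed} if it is a parent of a core node. A \emph{path} of length $k\geq0$ is a sequence $\gamma=(z_0,\ldots,z_k)$ in which $z_0$ is tilted, the other nodes are plain, each node is a parent of the next, and $z_k$ is exposed. The path is \emph{direct} if no node before $z_k$ is exposed. Let $\bar c(\gamma)$ be the product of $\bar c_{vu}$ over the $k$ steps, where a step goes from a node for site $u$ to a node for site $v$. Say that $z$ is \emph{near} if some path from $z$ has length less than $R$, and \emph{far} otherwise.

Condition on the nodes before $z$. Let $i$ be the index of $z$, let $x$ be the configuration it reads, and let $F(y)$ be the expected product of the factors when $z$ outputs $y$. Since $\tau_i$ has mean 1 under $K_i$,
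\begin{equation}
\label{EQN:split}
\int F\,dK_i^*=
\begin{cases}
\int F\,dK_i+\int K_i(x,dy)\,(\tau_i(x,y)-1)\,(F(y)-F(o)),\\[1ex]
F(o)+\int K_i(x,dy)\,\tau_i(x,y)\,(F(y)-F(o)).
\end{cases}
\end{equation}
Use the first line when $z$ is near and the second when $z$ is far. The first summand is the \emph{main term}, and it has coefficient 1. In it, $z$ becomes plain if it is near, and becomes the constant $o$ if it is far.

In the second summand, $z$ becomes a core node that draws $y$ from $K_i$. Expand $\tau_i$ by~\eqref{EQN:tau}, keeping the terms $\ell\geq1$ if $z$ is near and $\ell\geq0$ if $z$ is far. It remains to expand $F(y)-F(o)$.

If $z$ is exposed, the new node flips a fair coin. It passes either $y$ with factor $2/L$, or $o$ with factor $-2/L$, to the children of $z$. The coefficient is $L$.

If $z$ is not exposed, all of its children are plain. Change the spin they receive from $o$ to $y$ one child at a time, in a fixed order. This writes $F(y)-F(o)$ as a sum over the children. In the summand for child $z_1$, every other child receives a specified one of the two spins, and the kernel of $z_1$ is replaced by a difference of two kernels. Condition on the nodes before $z_1$. There are two cases.
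\begin{itemize}
\item If $z_1$ is exposed in $\cC$, apply~\eqref{EQN:close} and stop.
\item Otherwise apply~\eqref{EQN:pair}. This leaves a difference $F_1(Y')-F_1(Y)$ in the output of $z_1$, all of whose children are plain. Expand that difference in the same way.
\end{itemize}
The result is one summand for each direct path $\gamma=(z,z_1,\ldots,z_k)$. In it, $z_1,\ldots,z_{k-1}$ become core nodes that run {\tt Pair}, and $z_k$ becomes a core node that runs {\tt Close}. The divisor $d(Y,Y')$ from each step cancels the multiplier $d_0$ from the next. Only $d(o,y)\leq1$ is left, and this is the factor of $z$.

So besides the main term, Rule 2 has one term for each direct path $\gamma$ from $z$ and each allowed $\ell$. If $\gamma$ has length $k$, then
\[
\chi(\cC')=L\bar c(\gamma),\qquad|\cC'|-|\cC|=k+1+\ell,
\]
and $\cC'$ has $\ell$ symbols. These symbols always read the drawn spin $y$.

\subsection{The estimator}
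\label{SEC:estimate}

A potential function controls the total weight of the expansion. For a path $\gamma$ of length $|\gamma|$, put $p(\gamma)=\bar c(\gamma)/\alpha^{|\gamma|}$. Let
\[
\zeta=e^{-\delta/4},\qquad\varphi(k)=\frac{\theta}{2\Delta}(1+\zeta^k),
\]
and define
\[
M(\cC)=\sum_{\text{paths }\gamma}p(\gamma)\varphi(|\gamma|),\qquad\Phi(\cC)=e^{M(\cC)}\prod_{\text{symbols}}\lambda_{\text{site of the symbol}}.
\]

\begin{lemma}
\label{LEM:potential}
For either rule,
\[
\sum_{\cC'}\chi(\cC')\,e^{\theta(|\cC'|-|\cC|)}\,\Phi(\cC')\leq\Phi(\cC).
\]
\end{lemma}

\begin{proof}
Walk backwards from an exposed node, choosing parents with probabilities $\bar c_{vu}/\alpha$ and stopping at the first node that is not plain. By the row bound in~\eqref{EQN:sums}, the numbers $p(\gamma)$ for the paths ending at that node sum to at most 1. So each newly exposed node adds at most $\varphi(0)=\theta/\Delta$ to $M$, and each new core node adds at most $\theta$. It is therefore enough to charge a multiplier $\xi=e^{2\theta}=e^{\delta/8}<1.14$ for each new core node.

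\emph{Rule 1.} Let the removed symbol have site $u$. The left side divided by $\Phi(\cC)$ is at most
\[
\frac1{\lambda_u}\left[\prod_v(1+\xi\epsilon_{vu})\Big(1+\frac{\xi\bar c_{vu}\lambda_v}{1-\xi\lambda_v}\Big)-1\right]\leq\frac{e^\sigma-1}{\lambda_u},
\qquad\sigma=\frac{2\xi B}{m}+\frac{\xi\alpha\lambda_u}{1-\xi\lambda},
\]
where the column bound in~\eqref{EQN:sums} was used. Since $m\geq20\kappa B/(\lambda\delta)$, the first part of $\sigma$ is at most $\delta\lambda_u/8$. Since $\xi\lambda\leq\delta/32$,
\[
\frac{\xi\alpha}{1-\xi\lambda}\leq e^{\delta/8-\delta/2+\delta/16}\leq1-\frac\delta4.
\]
Hence $\sigma\leq(1-\delta/8)\lambda_u\leq\ln(1+\lambda_u)$, as required.

\emph{Rule 2.} Let $M_z$ be the part of $M(\cC)$ that comes from paths starting at $z$. In every term other than the main one, these paths disappear. Note that $\alpha\xi\leq\zeta$, that $\xi\sum_{\ell\geq1}(\xi\lambda)^\ell\leq2\lambda$, and that $\xi\sum_{\ell\geq0}(\xi\lambda)^\ell\leq2$. So these terms contribute at most $\Phi(\cC)e^{-M_z}Q$, where
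\[
Q=\sum_{\gamma\text{ from }z}2L\lambda\,\zeta^{|\gamma|}p(\gamma)\ \text{ if $z$ is near},\qquad
Q=\sum_{\gamma\text{ from }z}2L\,\zeta^{|\gamma|}p(\gamma)\ \text{ if $z$ is far}.
\]

The main term contributes at most $\Phi(\cC)e^{M'_z-M_z}$, where $M'_z$ is as follows. If $z$ is near, its paths are extended backwards, so we may take $M'_z=\sum_{\gamma\text{ from }z}p(\gamma)\varphi(|\gamma|+1)$. If $z$ is far, its paths disappear, and $M'_z=0$.

The constants were chosen so that
\[
\varphi(k)-\varphi(k+1)\geq\frac{\delta^2\zeta^k}{160\Delta}\geq2L\lambda\zeta^k\ \text{ for all }k,\qquad
\varphi(k)\geq\frac\theta{2\Delta}\geq2L\zeta^k\ \text{ for }k\geq R.
\]
In both cases, then, $Q\leq M_z-M'_z$. The lemma follows from $e^{M'_z}+M_z-M'_z\leq e^{M_z}$.
\end{proof}

The estimator picks one term of each rule at random. By Lemma~\ref{LEM:potential}, the probabilities in line 3 sum to at most 1.

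\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{{\tt Estimate}\quad{\em Input:} $j,x,u,y$\quad{\em Output:} $S$}\\
\midrule
1) & Let $\cC$ have only constant nodes and the symbol $s_j(x,u,y)$\\
2) & While Rule 1 or Rule 2 applies\\
3) & \quad Replace $\cC$ by $\cC'$ with probability $\chi(\cC')e^{\theta(|\cC'|-|\cC|)/2}\Phi(\cC')/\Phi(\cC)$;\\
 & \quad with the remaining probability, output 0 and quit\\
4) & Delete all tilted nodes and simulate $\cC$\\
5) & Output $\lambda_ue^{-\theta|\cC|/2}$ times the product of the factors\\
\bottomrule
\end{tabular}
\end{center}

\begin{proof}[Proof of Lemma~\ref{LEM:estimate}]
\emph{Termination.} Let $N$ be the largest size reached. By Lemma~\ref{LEM:potential}, the quantity $e^{\theta|\cC|/2}$ is a supermartingale if it is set to 0 on quitting. Hence
\begin{equation}
\label{EQN:tail}
\mathbb P(N\geq k)\leq e^{-\theta k/2}.
\end{equation}
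Every symbol after the first is created together with a core node, so Rule 1 is used at most $N+1$ times. A node is made plain only if it can be reached from a core node in at most $R$ parent steps, each through one of at most $\Delta$ neighboring sites. So at most $N\Delta^{R+1}$ nodes are ever plain. Each use of Rule 2 removes a tilted parent of a core or plain node. Thus the loop runs $O((N+1)\Delta^{R+2})$ times, which is finite with probability 1.

\emph{The mean.} By~\eqref{EQN:rule}, the quantity $e^{-\theta|\cC|/2}\val(\cC)/\Phi(\cC)$, set to 0 on quitting, is a martingale. It starts at $s_j(x,u,y)/\lambda_u$. After the first step all symbols have index less than $j$, so by~\eqref{EQN:induction} it is bounded by 1. At line 4 there are no symbols and no paths, so $\Phi(\cC)=1$. The tilted nodes deleted there affect no factor. Bounded convergence now gives $\mean[S]=s_j(x,u,y)$. Since $|S|\leq\lambda_u$, this also extends~\eqref{EQN:induction} to index $j$ and completes the induction.

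\emph{The bound.} Suppose a symbol has index at least $n(m+T)$ with $T\geq1$. Its expansion uses only steps $i>mn$, so every term has $I=\emptyset$ and $I'\neq\emptyset$. Every term therefore contains a new core node and a symbol of index at least $n(m+T-1)$. It follows that line 4 can only be reached with $|\cC|\geq T$. Hence $|S|\leq\lambda_ue^{-\theta T/2}$.

\emph{The cost.} The tilted nodes and the input configuration are never listed. Each use of Rule 1 is stored as its starting index, a pointer to the configuration it starts from, and its core nodes. A configuration is stored as a position in one such record, with at most two spins overridden. The node supplying a given spin is then found by arithmetic modulo $n$ and by following $O(N+1)$ pointers. Nodes changed by Rule 2 are kept in a list. The node $z$ is found by scanning the parents of the core and plain nodes, and deletions require no work.

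Sums over paths, including $M(\cC)$, are computed by dynamic programming over the plain nodes. To carry out line 3, first draw a term according to the explicit upper bounds in the proof of Lemma~\ref{LEM:potential}. For Rule 1 these have product form. For Rule 2 they involve a weighted path and a geometric $\ell$. Then keep the term with probability equal to the ratio of its required probability to its upper bound, and quit otherwise.

Each pass through the loop thus costs a fixed polynomial in $\Delta^R$ and the size of the proposed circuit. The proposed sizes exceed $N$ by at most $N\Delta^{R+1}+O(\Delta)$ plus a sum of at most $\Delta$ geometric variables of bounded mean. Line 4 costs $O(\kappa\Delta/\delta^2)$ expected operations per core or plain node. Together with~\eqref{EQN:tail}, this gives the bound $(\kappa\Delta^R/\theta)^{O(1)}$.
\end{proof}

\section{Applications}

\subsection{Proper colorings}

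Use the discrete metric, and suppose $q>2\Delta$. At site $v$, color $a$ has weight $W_a=\prod(1-t_e)$. The product runs over the edges $e$ from $v$ to neighbors of color $a$, and $t_e$ is the strength of $e$. The total weight $Z=qZ_v$ is at least $q-\Delta$.

Suppose neighbor $u$ changes from color $a$ to color $a'$, and the total weight changes from $Z$ to $Z'$. By symmetry, assume $Z\leq Z'$. Then $a$ is the only color whose probability can rise, and it rises by at most $1/Z'$. So (C1)--(C4) hold with
\[
c_{vu}=\frac1{q-\Delta},\qquad\delta=\frac{q-2\Delta}{q-\Delta},\qquad\kappa=1,\qquad L=2.
\]

For (C5), write $\partial\ln Z_v/\partial t_v=-D/Z$, where $0\leq D\leq\Delta$. Suppose that $k$ of the edges controlled by $v$ lead to color $a$. Then color $a$ contributes $k(1-t_v)^{k-1}P$ to $D$, where $P\leq1$ comes from the other edges. Consider adding one more neighbor $u$ of color $a$.

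If $v$ controls the new edge, the contribution changes by $P\,|(1-t_v)^k-kt_v(1-t_v)^{k-1}|\leq1$. If $u$ controls it, then because $t\in\mathcal T$, the change is at most
\[
t_uk(1-t_v)^{k-1}\leq(t_v+1/\Delta)\,k(1-t_v)^{k-1}\leq2.
\]
So recoloring a neighbor changes $D$ by at most 4 and $Z$ by at most 1. It therefore changes $D/Z$ by at most $5/(q-\Delta)$. Integrating in $t_v$ gives (C5) with $B=5$.

A Gibbs update can be made in expected time $O(\Delta)$ by proposing uniform colors $a$ and accepting with probability $W_a$. The other operations take expected time $O(\Delta^2)$. Theorem~\ref{THM:main} now gives the following.

\begin{corollary}
For $q>2\Delta$, a uniform proper $q$-coloring can be drawn in expected time
\[
O\left(n\Delta^2\Big(\frac{q-\Delta}{q-2\Delta}\Big)^3\right).
\]
\end{corollary}

\subsection{Autonormal}

Use $d(y,y')=|y-y'|$. The conditional density at $v$ is proportional to $\exp(-Ay^2+\vartheta y)$ on $[0,1]$, where
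\[
A=J+\beta\deg(v),\qquad\vartheta=2J\bar y_v+2\beta\sum_{u\sim v}t_{\min\{u,v\}}x_u.
\]
Changing $x_u$ by $d_0$ changes $\vartheta$ by at most $2\beta d_0$. Couple the two conditional distributions through their quantiles, as in Gibbs's analysis of this model~\cite{gibbs}.

The quantiles increase with $\vartheta$. Raising $\vartheta$ by $2As$ raises each of them by at most $s$. To see this, note that the old distribution shifted by $s$ is the new normal distribution conditioned on $[s,1+s]$, which dominates the same normal conditioned on $[0,1]$. Thus $|Y-Y'|\leq\beta d_0/A\leq d_0$.

Let $\mathcal V(A)$ be the supremum over $\vartheta$ of the conditional variance. The derivative of the mean in $\vartheta$ is the variance, and the coupling is monotone. So $\mean|Y-Y'|\leq2\beta\mathcal V(A)d_0$.

Conditioning a normal distribution on an interval strictly reduces its variance. The conditional variance is also continuous in $\vartheta$ and tends to 0 as $|\vartheta|\to\infty$. Hence $\mathcal V(A)<1/(2A)$, and
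\[
\delta=\min\Big\{\tfrac12,\ 1-\max_{1\leq k\leq\Delta}2\beta k\,\mathcal V(J+\beta k)\Big\}
\]
is positive even when $J=0$. It is at least $\min\{1/2,\,J/(J+\beta\Delta)\}$. Conditions (C1), (C3) and (C4) hold with $c_{vu}=(1-\delta)/\deg(v)$, $a_v=\max\{1,\deg(v)\}$ and $\kappa=\Delta$.

The derivative of the log density in $\vartheta$ is $y-\mean[Y]\in[-1,1]$. So (C2) holds with $L=2+4\beta\Delta$. Finally,
\[
\frac{\partial\ln Z_v}{\partial t_v}=2\beta\,\mean[Y]\sum_{u\sim v,\ u>v}x_u.
\]
The derivative of this in any $x_u$ has absolute value at most $2\beta+4\beta^2\deg(v)\mathcal V(A)\leq4\beta$. So (C5) holds with $B=1+4\beta\Delta$.

\begin{corollary}
For every $\beta>0$ and $J\geq0$, the autonormal model can be sampled exactly with an expected $O(n\Delta^2(1+\beta\Delta)^2\delta^{-3})$ operations. Each operation takes $O(\Delta)$ arithmetic steps and evaluations of the normal distribution function or its inverse.
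\end{corollary}

\subsection{Bounded pair interactions}

\begin{corollary}
Suppose that $\sum_u\tanh(\omega_{uv}/4)\leq1-\delta$ for every $v$. Then the model can be sampled exactly with an expected $O(n\Delta\delta^{-3}\ln(2/\delta))$ operations.
\end{corollary}

\begin{proof}
Move one-site terms into $\mu$, so that each $U_{uv}$ vanishes when either argument is $o$. Use the discrete metric.

Changing $x_u$ multiplies the conditional density at $v$ by a function whose logarithm has oscillation at most $\omega_{uv}$. Two distributions related in this way are within $\tanh(\omega_{uv}/4)$ in total variation. This gives (C1)--(C4) with $c_{vu}=\tanh(\omega_{uv}/4)$, $\kappa=1$ and $L=2$.

The inverse hyperbolic tangent is superadditive, so $\sum_u\omega_{uv}\leq\Omega$, where $\Omega=2\ln(2/\delta)$. The derivative $\partial\ln Z_v/\partial t_v$ is the conditional mean of $\sum_{u>v}U_{vu}(\cdot,x_u)$, a function with oscillation at most $\Omega$. Changing $x_u$ moves this function by at most $\omega_{uv}$ and moves the conditional distribution by at most $c_{vu}$. So (C5) holds with $b_{vu}=\omega_{uv}+c_{vu}\Omega$ and $B=2\Omega$.
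\end{proof}

\section{Connection to \prar}

A feature of \prar{} is that it can draw one coordinate without drawing the rest. It proposes a spin, and then uncovers just enough of the remaining state to accept or reject it. Rule 2 offers another way to make that decision, since an unbiased estimate of the acceptance probability will do. This needs only Dobrushin's row sums, at the price of two-sided density bounds and a larger constant.

\begin{theorem}
Suppose $w_{\mathbf1}$ is integrable, and (C1)--(C3) hold at $t=\mathbf1$. Suppose also that $1/H\leq f^{\mathbf1}_v(x,y)\leq H$ for all $v,x,y$, where $H\geq2$ is known. Then any one spin can be drawn exactly, conditioned on given spins at any other set of sites, with an expected number of operations
\[
\exp\big(O(\delta^{-1}\ln\Delta\,\ln(HL\Delta/\delta))\big).
\]
Consequently any $k$ coordinates can be drawn jointly at $k$ times this cost.
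\end{theorem}

\begin{proof}
Treat the conditioned sites as constant nodes. The desired density at $v$ with respect to $\mu_v$ is $\bar f(y)=\mean[f^{\mathbf1}_v(X,y)]$, where $X$ has the conditioned target distribution.

Take $\kappa=1$ and $\theta=\min\{\delta/16,H^{-2}\}$, and define $R$ from $\theta$ as before. Form a circuit from $T$ sweeps of the Gibbs sampler for the target, started with $o$ at every free site. Regard these updates as tilted nodes with $\tau=1$. Add one core node that reads the neighbors of $v$ in the final state $X$ and has factor
\[
\frac{H-f^{\mathbf1}_v(X,y)}{H-1/H}\in[0,1].
\]

Since $\tau=1$, Rule 2 creates no symbols. A near node has only the main term, and a far node has only the main term and the terms with $\ell=0$. The proof of Lemma~\ref{LEM:potential} for these terms uses only the row bound and $\theta\leq\delta/16$, so it still applies. The initial potential $\Phi_0$ is at most $e^\theta$.

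Run lines 2--4 of {\tt Estimate}, and output $\Phi_0e^{-\theta(|\cC|-1)/2}$ times the product of the factors. As in Lemma~\ref{LEM:estimate}, the output $S$ has mean equal to the value of the initial circuit. It satisfies $|S|\leq e^\theta$, and its expected cost is $(\Delta^R/\theta)^{O(1)}$, uniformly in $T$.

Now run the same procedure with the sweeps extending infinitely far into the past. It inspects finitely many nodes with probability 1, so it agrees with the $T$-sweep version for all large $T$. The lower bound on the densities makes the Gibbs sampler uniformly ergodic. By bounded convergence,
\[
\hat f=H-(H-1/H)S\quad\text{has mean}\quad\bar f(y).
\]
Since $e^\theta\leq H^2/(H^2-1)$, the estimate $\hat f$ lies in $[0,2H]$.

So propose $y$ from $\mu_v$, and accept it with probability $\hat f/(2H)$. This is acceptance rejection for the density $\bar f$, and it takes $2H$ trials on average. The cost bound follows. For $k$ coordinates, condition on each spin as it is drawn.
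\end{proof}

\begin{thebibliography}{99}
\bibitem{agpp} K. Anand, A. G\"obel, M. Pappik and W. Perkins. Perfect sampling for hard spheres from strong spatial mixing. In \emph{Proc. RANDOM}, 2023.
\bibitem{anandjerrum} K. Anand and M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. \emph{SIAM J. Comput.}, 51, 2022.
\bibitem{bc} S. Bhandari and S. Chakraborty. Improved bounds for perfect sampling of $k$-colorings in graphs. In \emph{Proc. STOC}, 2020.
\bibitem{bubleydyer} R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. In \emph{Proc. FOCS}, 1997.
\bibitem{dlyz} T. Ding, H. Liu, Y. Yin and C. Zhou. Tight bounds for sampling $q$-colorings via coupling from the past. Preprint, 2025.
\bibitem{dobrushin} R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. \emph{Theory Probab. Appl.}, 15, 1970.
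\bibitem{fgy} W. Feng, H. Guo and Y. Yin. Perfect sampling from spatial mixing. \emph{Random Structures Algorithms}, 61, 2022.
\bibitem{ffg} P. A. Ferrari, R. Fern\'andez and N. L. Garcia. Perfect simulation for interacting point processes, loss networks and Ising models. \emph{Stochastic Process. Appl.}, 102, 2002.
\bibitem{fillhuber} J. A. Fill and M. Huber. The Randomness Recycler: a new technique for perfect sampling. In \emph{Proc. FOCS}, 2000.
\bibitem{gibbs} A. L. Gibbs. Convergence in the Wasserstein metric for Markov chain Monte Carlo algorithms with applications to image restoration. \emph{Stochastic Models}, 20, 2004.
\bibitem{glynnrhee} P. W. Glynn and C.-H. Rhee. Exact estimation for Markov chain equilibrium expectations. \emph{J. Appl. Probab.}, 51A, 2014.
\bibitem{glmp} A. G\"obel, J. Liu, P. Manurangsi and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.
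\bibitem{huber98} M. Huber. Exact sampling and approximate counting techniques. In \emph{Proc. STOC}, 1998.
\bibitem{huber07} M. Huber. Perfect simulation for image restoration. \emph{Stochastic Models}, 23, 2007.
\bibitem{huber16} M. Huber. Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.}, 25, 2016.
\bibitem{prar} M. Huber. Partially recursive acceptance rejection. arXiv preprint, January 2017.
\bibitem{jss} V. Jain, A. Sah and M. Sawhney. Perfectly sampling $k\geq(8/3+o(1))\Delta$-colorings in graphs. In \emph{Proc. STOC}, 2021.
\bibitem{jerrum} M. Jerrum. A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. \emph{Random Structures Algorithms}, 7, 1995.
\bibitem{lwy} H. Liu, C. Wang and Y. Yin. Local Gibbs sampling beyond local uniformity. arXiv:2502.10795, 2025.
\bibitem{lwyz} H. Liu, C. Wang, Y. Yin and C. Zhou. Exact local sampling from coupling independence. arXiv:2612.31093, 2026.
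\bibitem{neal} R. M. Neal. Annealed importance sampling. \emph{Stat. Comput.}, 11, 2001.
\bibitem{song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. In \emph{Proc. ICLR}, 2021.
\end{thebibliography}

\end{document}
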